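\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wdt}{\operatorname{wd}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Periodic Neural Codes in Higher Dimensions\\ and the Convexity of Grid Cell Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by grid cells, we extend the periodic codes of Brown and Curto to higher dimensions, taking as codewords the translates of a convex firing pattern on a discrete torus. In one dimension, every sparse periodic code can be completed to an open convex code by adding words at Hamming distance one. We determine, up to a constant factor, the distance needed for sparse periodic codes in the plane. Measured as a fraction of the codeword weight, it is comparable to the relative area by which the pattern falls short of a parallelogram, up to errors that vanish as the resolution and the sparsity grow. For round patterns at high resolution it is at least one percent. In dimensions three and higher we prove a lower bound in terms of prisms and an upper bound in terms of parallelotopes. The lower bounds come from a new obstruction: a convex code whose simplicial complex has a non-contractible loop must contain a subcode realized by arcs of a circle, and the words of this subcode span an induced subcomplex. Finally, for a fixed shape that is not a prism, we show that independent noise with false positive rate at most one half needs exponentially many trials to make a sparse periodic code convex.
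\end{abstract}

\section{Introduction}

A neural code records which sets of neurons fire together. It is \emph{convex} if it is the intersection pattern of open convex sets in some Euclidean space, as the code of a population of place cells is expected to be \cite{CurtoConvex}. When the stimulus is periodic, the receptive fields live on a circle or a torus, and it is no longer clear whether a convex realization exists.

Brown and Curto \cite{BC} studied this question for the circle. Their periodic code $C_{k,m}(n)$, modeled on the auditory system of the barn owl, has alternating bands of $k$ active and $m$ silent neurons. For $1<k\le m$ they showed that the code is not convex, but that it becomes convex after adding the words in which each band is shortened by one neuron. Over one period, these words are at Hamming distance one from the code and can be supplied by noise. Their paper closes by asking for a theory of periodic codes in higher dimensions, with grid cells as the motivating case. The firing fields of a grid cell are roughly round and repeat along a planar lattice \cite{Hafting}, and the joint activity of a module of grid cells lies on a torus \cite{Gardner}. In this paper we define such codes and ask how far they are from being convex.

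First, we prove a structure theorem for all convex codes (Theorem~\ref{circular}). Brown and Curto realize their completions by taking cones over arcs of length at most $\pi$. We show that a code of this kind occurs inside every convex code whose simplicial complex has a non-contractible loop. Second, we use this to prove our main result, Theorem~\ref{main}. For a sparse planar periodic code with pattern $K$, the least Hamming distance of a convex completion, divided by the codeword weight, lies between $\kappa\beta(K)$ and $\beta(K)$, up to errors that vanish as the resolution and the sparsity grow. Here $\kappa>0$ is an absolute constant and $\beta(K)$ is the relative area that must be added to $K$ to obtain a parallelogram. In this limit, then, the one-dimensional picture survives for parallelograms and for no other fixed shape. Both bounds are proved in every dimension $d\ge2$, but for $d\ge3$ they do not match for all patterns: prisms that are not parallelotopes remain undecided. Third, we show that for sparse codes whose pattern is bounded away from the prisms, convexity arises from noise only after exponentially many trials, whatever the failure rate and for any false positive rate up to $1/2$ (Theorem~\ref{noise}).

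The non-convexity we find is not explained by the local obstructions of \cite{GI,CurtoConvex}, since every sparse periodic code is close to the code of a good cover. Local obstructions were refined in \cite{CFS,JN}. The first good cover code that is not convex was found by Lienkaemper, Shiu and Woodstock \cite{LSW}, and their argument was developed into the sunflowers of Jeffs \cite{Jeffs} and the wheels of \cite{Wheels}. These criteria exclude a given code by finding a particular configuration of present and absent words in it. We must instead exclude every code in a large Hamming neighborhood, in every ambient dimension. The closest earlier work in spirit is that of Cruz, Giusti, Itskov and Kronholm \cite{CGIK} and of Chan et al.\ \cite{Chan}, who showed that certain cyclic chains of codewords cannot be realized by \emph{closed} convex sets. Open sets can realize such chains by turning about a point. Theorem~\ref{circular} shows that a turn of this kind must occur, and that it constrains the whole code.

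Section 2 defines periodic codes in higher dimensions and records their basic properties. Section 3 proves the structure theorem. In Section 4 we prove Theorem~\ref{main} and find the exact convex closure for a family of rectangular patterns. Section 5 treats noise.

\section{Periodic codes in higher dimensions}

\subsection{Basic definitions}

A \emph{code} $C$ is a collection of subsets, called \emph{codewords} or \emph{words}, of a finite set of neurons. The \emph{weight} of a word is its size, and the \emph{Hamming distance} between two words is the size of their symmetric difference. The subsets of the words of $C$ form a simplicial complex $\Delta(C)$. Given a set $U_i$ for each neuron $i$, the \emph{word at} a point $y$ is $\{i\mid y\in U_i\}$, and the \emph{code of} $\{U_i\}$ consists of all these words. A code is \emph{convex} if it is the code of a family of open convex sets in some $\R^D$. We disregard the empty word throughout, so that all words of a code are nonempty.

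We use two known results.

\begin{lemma}\label{known}
Let $C$ be a code.
\begin{enumerate}
\item \cite{CurtoConvex} If $C$ is convex, then it contains every nonempty face of $\Delta(C)$ whose link is not contractible.
\item \cite[Theorems 1.2 and 1.3]{CGIK} The code $\Delta(C)$ is convex. If $C$ is convex and $C\subseteq C'\subseteq\Delta(C)$, then $C'$ is convex.
\end{enumerate}
\end{lemma}

The following two notions are due to Brown and Curto.

\begin{definition}
A \emph{convex closure} of $C$ is a convex code of least size that contains $C$ and has simplicial complex $\Delta(C)$. A \emph{Hamming distance $h$ convex completion} of $C$ is a convex code containing $C$, each of whose words is within Hamming distance $h$ of a word of $C$. We write $h(C)$ for the least $h$ for which such a completion exists.
\end{definition}

A completion may change the simplicial complex, so both failures to fire and false positives are allowed.

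\begin{definition}
Let $K\subset\R^d$ be a convex body and let $\Lambda\subseteq\Z^d$ be a sublattice of finite index $n$. Take the elements of $\Z^d/\Lambda$ as neurons. For $x\in\R^d$, let $c(x)$ be the image of $(K+x)\cap\Z^d$ in $\Z^d/\Lambda$. The \emph{periodic code with pattern $K$ and period lattice $\Lambda$} is
$$C_K(\Lambda)=\{c(x)\mid x\in\Z^d\}.$$
\end{definition}

Let $V=\vol K$, and let $\|\cdot\|$ be the norm whose unit ball is $K-K$. Two parameters describe the code.
\begin{itemize}
\item The \emph{resolution} $N$ is the side length of the largest axis-parallel cube in $K$. We always assume $N\ge1$.
\item The \emph{sparsity} $L$ is the least norm of a nonzero vector of $\Lambda$. The code is \emph{sparse} if $L\ge2$.
\end{itemize}
For $d=1$, $K=[\frac12,k+\frac12]$ and $\Lambda=(k+m)\Z$, we recover $C_{k,m}(k+m)$. Here $N=k$ and $L=(k+m)/k$, so sparseness is exactly the condition $k\le m$ of \cite{BC}, under which $h(C)\le1$.

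From now on $d\ge2$, and the constants in $O(\cdot)$ depend only on $d$. A \emph{prism} is a convex body that is the Minkowski sum of a segment and a $(d-1)$-dimensional convex set.

\begin{definition}
Let $\alpha(K)$ be the infimum of $\vol(P\setminus K)/V$ over all prisms $P\supseteq K$. Let $\beta(K)$ be the same infimum over all parallelotopes $P\supseteq K$.
\end{definition}

Both infima are attained, by compactness. Thus $\alpha(K)=0$ exactly for prisms and $\beta(K)=0$ exactly for parallelotopes. In the plane a prism is a parallelogram, so $\alpha=\beta$.

\subsection{Basic properties}

We will often look at $K$ along one direction. Let $\|a\|=1$. Then the longest chords of $K$ parallel to $a$ are translates of $[0,a]$. A hyperplane supporting $K-K$ at $a$ is parallel to two hyperplanes supporting $K$ at the ends of such a chord. So there are volume preserving affine coordinates on $\R\times\R^{d-1}$ in which the vector $a$ is $(1,0)$ and
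\begin{equation}\label{rows}
K=\{(s,y)\mid y\in B,\ \ell(y)\le s\le r(y)\}\subseteq[0,1]\times B .
\end{equation}
We call $[\ell(y),r(y)]$ the \emph{row} of $K$ at $y$. The function $g=1-(r-\ell)$ is convex, takes values in $[0,1]$, and has minimum $0$. Write $|B|$ for the $(d-1)$-dimensional volume of $B$. Since the graph of $1-g$ lies above a cone of height $1$ over $B$, and since $[0,1]\times B$ is a prism,
\begin{equation}\label{G}
|B|/d\le V\le|B|,\qquad G:=\int_Bg\ \ge\ \alpha(K)V .
\end{equation}
In particular $\alpha(K)\le d-1$.

Let $T=\R^d/\Lambda$, with the metric $\dist$ induced by $\|\cdot\|$. We use the same notation for a translate of $K$ and for its image in $T$. For a word $w$, let $[w]\subseteq T$ be the union of the unit cubes $z+[-\frac12,\frac12)^d$ with $z\in w$. This correspondence respects Boolean operations and turns cardinality into volume.

\begin{lemma}\label{volumes}
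\begin{enumerate}
\item If $L\ge2$ and $\delta=\dist(x,x')$, then in $T$
$$\min(1,\delta)\,V\le\vol\big((K+x)\setminus(K+x')\big)\le d\,\delta\,V .$$
\item If $x,x'\in\R^d$ differ by at most $1$ in each coordinate, then
$$\vol\big([c(x)]\,\triangle\,(K+x')\big)=O(V/N).$$
\end{enumerate}
\end{lemma}

\begin{proof}
1. Choose lifts with $\|x-x'\|=\delta$. For $\lambda\in\Lambda$, the bodies $K+x$ and $K+x'+\lambda$ have a common interior point only if $\|x-x'-\lambda\|<1$. If $\delta\ge1$ this never happens, and the volume is $V$. If $\delta<1$ it happens only for $\lambda=0$. In the coordinates \eqref{rows} for the direction of $x-x'$, the volume is then $\int_B\min(\delta,1-g)$, which lies between $\delta V$ and $\delta|B|\le d\delta V$.

2. Let $K_t$ be the image of $K$ under dilation by $t$ about the center of a cube of side $N$ in $K$. By convexity, $K+[-2,2]^d\subseteq K_{1+4/N}$, and $K_{1-4/N}+[-2,2]^d\subseteq K$ if $N>4$. Hence both sets lie in $K_{1+4/N}+x'$, and both contain $K_{1-4/N}+x'$ if $N>4$. The claim follows.
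\end{proof}

All words of a sparse periodic code therefore have the same weight $k=(1+O(1/N))V$.

\subsection{Biological motivation: grid cells}

In a module of grid cells, the firing maps of different cells are approximately translates of one another. If the phases of the cells are evenly spread over the torus $T$ and neuron $z$ fires on $z-K$, then the word seen at position $x$ is $c(x)$. For round fields, $L\ge2$ says that the gap between neighboring fields is at least the diameter of a field.

Such a population looks convex locally. When $L\ge2$, every nonempty intersection of the open fields $z-\operatorname{int}K$ lifts to an intersection of convex sets in $\R^d$. The fields thus form a good cover of their union, and their code has no local obstructions. By Lemma~\ref{volumes}, its words are within distance $O(V/N)$ of those of $C_K(\Lambda)$. The same is true on the circle, where the code of the open fields is itself convex \cite{BC}. This leads to two questions.

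\bigskip

\textbf{Question 1.} For which patterns does a periodic code have a convex completion whose Hamming distance is small compared with the codeword weight?

\bigskip

\textbf{Question 2.} How long does it take for noise to make a periodic code convex?

\bigskip

We take these up in Sections 4 and 5, after developing the tool that both require.

\section{Circular subcodes of convex codes}

\subsection{The structure theorem}

A family of open arcs of the circle $\R/2\pi\Z$, each of length at most $\pi$, has a convex code, because the sectors over the arcs are convex \cite{BC}. The following theorem is a partial converse.

\begin{theorem}\label{circular}
Let $C$ be a convex code such that $\Delta(C)$ contains a non-contractible loop. Then there are a set $A$ of neurons and open arcs $\gamma_i\subset\R/2\pi\Z$, $i\in A$, each of length at most $\pi$, such that the sets $w(t)=\{i\in A\mid t\in\gamma_i\}$ have the following properties.
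\begin{enumerate}
\item Every nonempty $w(t)$ is a word of $C$.
\item The set $w(t)$ is nonempty for all $t\in[0,\pi]$.
\item For every $c\in C$ there is a $t$ with $c\cap A\subseteq w(t)$.
\end{enumerate}
\end{theorem}

Note that the $w(t)$ are entire words of $C$, and not only restrictions of words to $A$. Together, parts 1 and 3 say that the subcomplex of $\Delta(C)$ induced on $A$ is the nerve of the arcs. No open arc of length at most $\pi$ contains antipodal points, so $w(0)\cap w(\pi)=\emptyset$. As $t$ runs over $[0,\pi]$, the word $w(t)$ changes finitely many times, and consecutive values are nested. We will use the theorem in the following form.

\begin{corollary}\label{between}
In the setting of Theorem~\ref{circular}, let $0\le t_-<t_+\le\pi$, $u=w(t_-)$ and $v=w(t_+)$.
\begin{enumerate}
\item If $c\in C$ meets each of $u\setminus v$, $u\cap v$ and $v\setminus u$, then $c\cap(u\cup v)\subseteq w(t)$ for some $t$ with $t_-<t<t_+$.
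\item If $t_-<t<t_+$, then no $c\in C$ meets each of $u\setminus w(t)$, $u\cap v$ and $v\setminus w(t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose $c$ contains a neuron $j\in u\cap v$, and choose $t'$ with $c\cap A\subseteq w(t')$. Identify $\gamma_j$ with a real interval containing $[t_-,t_+]$. It also contains $t'$. Since all arcs are open and have length at most $\pi$, each $\gamma_i\cap\gamma_j$ is a subinterval of $\gamma_j$.

1. The arc of a neuron in $c\cap u\setminus v$ contains $t_-$ and $t'$ but not $t_+$, so $t'<t_+$. Symmetrically, $t'>t_-$.

2. In the same way, a neuron in $c\cap u\setminus w(t)$ forces $t'<t$, and a neuron in $c\cap v\setminus w(t)$ forces $t'>t$.
\end{proof}

\subsection{Proof of Theorem~\ref{circular}}

Fix a realization of $C$ by open convex sets $U_i\subseteq\R^D$, discarding any that are empty, and let $X=\bigcup U_i$. By the nerve lemma, $X$ contains a non-contractible loop. We will find the arcs in the tangent cones of the $U_i$ at a point where $X$ fails to be locally convex.

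For $z\in\R^D$, let $A(z)=\{i\mid z\in\overline{U_i}\}$. For $i\in A(z)$, let
$$W_i(z)=\{v\mid z+\eps v\in U_i\text{ for some }\eps>0\},$$
and let $\mathcal N_i(z)$ be the normal cone of $\overline{U_i}$ at $z$. Then $W_i(z)$ is an open convex cone containing $U_i-z$, and it is the interior of the polar of $\mathcal N_i(z)$. Let $E(z)$ be the linear span of all the $\mathcal N_i(z)$ with $i\in A(z)$.

\begin{lemma}\label{tangent}
Each $W_i(z)$ is invariant under translation by $E(z)^\perp$. For every $v\in\R^D$, the set $\{i\in A(z)\mid v\in W_i(z)\}$ is the word at $z+\eps v$ for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
The polar of $\mathcal N_i(z)$ is invariant under $E(z)^\perp$, and so is its interior. If $i\in A(z)$ and $z+\eps_0v\in U_i$, then $z+\eps v\in U_i$ for all $0<\eps\le\eps_0$, because $U_i$ is open and convex. If $i\notin A(z)$, then $U_i$ misses a neighborhood of $z$.
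\end{proof}

The next lemma is a case of the theorem of Anderson and Klee on singular points of convex functions \cite{AK,Alberti}. We include the standard short proof.

\begin{lemma}\label{singular}
The set $\Sigma=\{z\mid\dim E(z)\ge3\}$ is contained in a countable union of Lipschitz images of $\R^{D-3}$.
\end{lemma}

\begin{proof}
Let $F(z)$ be the sum of the Euclidean distances from $z$ to the sets $U_i$. This is a finite convex function, and its subdifferential $\partial F(z)$ is the sum of the subdifferentials of the terms. For $i\in A(z)$, the $i$th of these is the intersection of $\mathcal N_i(z)$ with the unit ball. Hence $\dim\partial F(z)\ge\dim E(z)$.

Let $J(y)$ be the minimizer of $F(z)+\frac12|z-y|^2$. The map $J$ is $1$-Lipschitz, and $J(y)=z$ exactly when $y\in z+\partial F(z)$. A convex set of dimension at least $3$ meets one of the countably many affine subspaces $H$ obtained by fixing three coordinates at rational values. So $\Sigma\subseteq\bigcup_HJ(H)$.
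\end{proof}

We now sweep out a triangle by segments, as in proofs of the Tietze--Nakajima theorem (see \cite{BK}).

\begin{proof}[Proof of Theorem~\ref{circular}]
Take a non-contractible polygonal loop $y_0,y_1,\dots,y_r=y_0$ in $X$, and let $Y$ be the union of the solid triangles $y_0y_jy_{j+1}$. By Lemma~\ref{singular}, the set $\Sigma-Y$ is covered by countably many Lipschitz images of subsets of $\R^{D-1}$, so it has measure zero. After translating the loop by a small vector, we may assume that $Y$ misses $\Sigma$.

Since the loop is not contractible, there is a first $j$ for which the triangle $y_0y_jy_{j+1}$ is not contained in $X$. Its sides $[y_0,y_j]$ and $[y_j,y_{j+1}]$ lie in $X$, so it is nondegenerate. Move a point $y$ from $y_j$ to $y_{j+1}$, and stop at the first $y$ for which $[y_0,y]\not\subseteq X$. This exists because $X$ is open. Let $z$ be the point of $[y_0,y]\setminus X$ nearest to $y_0$. Then $z\ne y_0,y$, and $X$ contains both the segment $[y_0,z)$ and the triangle $y_0y_jy$ with the side $[y_0,y]$ removed.

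Write $A=A(z)$, $E=E(z)$, $W_i=W_i(z)$ and $W=\bigcup_{i\in A}W_i$. Let $\Pi$ be the plane through the origin parallel to the triangle. By Lemma~\ref{tangent}, $W$ contains an open half-plane of $\Pi$ together with one of its two boundary rays. As $W$ is an open cone, it contains $H\setminus\{0\}$ for a slightly rotated \emph{closed} half-plane $H\subset\Pi$. On the other hand $0\notin W$, because $z\notin X$.

Let $\pr$ be the orthogonal projection onto $E$. By Lemma~\ref{tangent}, $W_i=\pr^{-1}(\pr W_i)$. Hence $\pr$ does not vanish on $H\setminus\{0\}$, and so it is injective on $\Pi$. Since $z\notin\Sigma$, it follows that $\dim E=2$ and that $\pr H$ is a closed half-plane of $E$. Each $\pr W_i$ is an open convex cone in $E$ that misses the origin, so it is the sector over an open arc $\gamma_i$ of length at most $\pi$. Measure angles so that $\pr H$ corresponds to $[0,\pi]$.

Part 2 is now clear, and part 1 follows from Lemma~\ref{tangent}. For part 3, let $c$ be the word at a point $y'$, and suppose $c\cap A\ne\emptyset$. Every $i\in c\cap A$ satisfies $y'-z\in W_i$. So $\pr(y'-z)\ne0$, and its angle $t$ satisfies $c\cap A\subseteq w(t)$.
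\end{proof}

\section{Convex completions of periodic codes}

\subsection{The distance from a periodic code to convexity}

We can now state our answer to Question 1.

\begin{theorem}\label{main}
For each $d\ge2$ there are constants $\kappa,M>0$, depending only on $d$, such that every sparse periodic code $C=C_K(\Lambda)$ satisfies
$$\kappa\,\alpha(K)-\frac MN\ \le\ \frac{h(C)}{V}\ \le\ \beta(K)+\frac MN+\frac ML .$$
If $d=2$, $K$ is a disc, and $N$ exceeds an absolute constant, then $h(C)\ge V/100$.
\end{theorem}

Since $\alpha=\beta$ in the plane, we obtain a classification there.

\begin{corollary}
Let $K_0$ be a planar convex body, and consider a sequence of periodic codes whose patterns are dilates of $K_0$ and for which $N,L\to\infty$. Then $h(C)=o(V)$ if and only if $K_0$ is a parallelogram.
\end{corollary}

The lower bound does not require the convex code to contain $C$. To make this precise, we introduce a weaker notion.

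\begin{definition}
Let $\eta>0$. A code $\widehat C$ on $\Z^d/\Lambda$ is an \emph{$\eta$-approximation of $K$} if
\begin{enumerate}
\item every $w\in\widehat C$ has a \emph{position} $x(w)\in T$ with $\vol([w]\triangle(K+x(w)))\le\eta$, and
\item for every $x\in T$ there is a $w\in\widehat C$ with $\vol([w]\triangle(K+x))\le\eta$.
\end{enumerate}
\end{definition}

Theorem~\ref{main} rests on two propositions, which are proved in Section 4.2.

\begin{proposition}\label{lower}
There is $\kappa>0$, depending only on $d$, with the following property. If $L\ge2$ and some convex code is an $\eta$-approximation of $K$, then $\eta\ge\kappa\,\alpha(K)V$. If moreover $d=2$ and $K$ is a disc, then $\eta>0.0105\,V$.
\end{proposition}

For the upper bound, let $\Lambda^*$ be the lattice of linear functionals taking integer values on $\Lambda$. Given linearly independent $a_1,\dots,a_d\in\Lambda^*$, a \emph{box} is the image in $T$ of a set $\{x\mid a_j(x)\in J_j\text{ for all }j\}$, where each $J_j$ is an open interval of length at most $1/4$.

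\begin{proposition}\label{boxes}
For any linearly independent $a_1,\dots,a_d\in\Lambda^*$, the code of any finite family of boxes is convex.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{volumes}, a Hamming distance $h$ completion of $C$ is an $\eta$-approximation of $K$ with $\eta=h+O(V/N)$. So the lower bounds follow from Proposition~\ref{lower}.

For the upper bound, the completion $\Delta(C)$ shows that $h(C)=O(V)$. We may therefore assume that $L$ exceeds any given constant. For a linear functional $b$, let $\wdt(b)=\max_Kb-\min_Kb$. This is the norm dual to $\|\cdot\|$. If $b_1,\dots,b_d$ are independent, the parallelotope circumscribed about $K$ with these facet normals has volume
\begin{equation}\label{pvol}
\wdt(b_1)\cdots\wdt(b_d)\,/\,|\det(b_1,\dots,b_d)| .
\end{equation}
Choose the $b_j$ so that this volume is $(1+\beta(K))V$, and scale them so that $\wdt(b_j)=1/5$.

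By the transference form of Khinchine's flatness theorem (see \cite{KL}), the shortest nonzero vector of a lattice in a $d$-dimensional normed space, times the covering radius of the dual lattice in the dual norm, is $O(1)$. So there are $a_j\in\Lambda^*$ with $\wdt(a_j-b_j)=O(1/L)$. By John's theorem, there are linear coordinates in which $K-K$ lies between the balls of radii $1$ and $\sqrt d$. In these coordinates $\wdt$ is comparable to the Euclidean norm, $V$ is comparable to $1$, and \eqref{pvol} is $O(1)$. Hence $|\det(b_1,\dots,b_d)|$ is bounded below by a positive constant. For large $L$, the $a_j$ are therefore independent, they satisfy $\wdt(a_j)<1/4$, and replacing $b_j$ by $a_j$ changes \eqref{pvol} by $O(V/L)$. We obtain an open parallelotope $P\supset K$, with facet normals $a_j$ and widths at most $1/4$, such that
$$\vol(P\setminus K)\le\beta(K)V+O(V/L).$$

Give neuron $z$ the box $z-P$. By Proposition~\ref{boxes}, the resulting code $C'$ is convex. Its word $c'(x)$ at $x$ is the image of $(P+x)\cap\Z^d$, which contains $c(x)$. So $C\cup C'$ is convex by Lemma~\ref{known}. Let $x'$ be an integer point nearest to $x$. Applying Lemma~\ref{volumes}(2) to $K$ and to $P$ shows that $c'(x)$ is within Hamming distance $\vol(P\setminus K)+O(V/N)$ of $c(x')\in C$.
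\end{proof}

For suitable rectangular patterns, Proposition~\ref{boxes} also gives the convex closure exactly. It has the same form as in \cite{BC}.

\begin{corollary}
Let $K=\prod_{j=1}^d[\frac12,k_j+\frac12]$ with integers $k_j\ge2$. Suppose that for each $j$, the $j$th coordinates of the vectors of $\Lambda$ are all divisible by an integer $g_j\ge4k_j$. Then $C_K(\Lambda)$ has a unique convex closure. It consists of all rectangular blocks of neurons whose $j$th side has $k_j$ or $k_j-1$ neurons, for every $j$.
\end{corollary}

\begin{proof}
These blocks form the code of the sets $z-\operatorname{int}K$, which are boxes for $a_j(x)=x_j/g_j$. So they form a convex code, and it has the same simplicial complex as $C_K(\Lambda)$. A block $\omega$ that is shortened in $r\ge1$ directions lies in exactly $2^r$ words of $C_K(\Lambda)$, indexed by the vertices of an $r$-cube. A family of these words has a common neuron outside $\omega$ exactly when the corresponding vertices lie in a common facet of the cube. By the nerve lemma, the link of $\omega$ is homotopy equivalent to the boundary of the cube. By Lemma~\ref{known}, $\omega$ belongs to every convex closure.
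\end{proof}

\subsubsection*{Biological relevance}

For the barn owl, Brown and Curto suggest that convexity is restored either by small errors or by combining several periodic codes. In our model of a grid module with round fields, small errors cannot do this. At high resolution, every convex completion contains a word that differs from each true firing pattern in at least about one percent as many neurons as are active. Recording further neurons, for instance from other modules, does not help either. Restricting a convex code to a subset of its neurons preserves convexity, so Proposition~\ref{lower} applies to the activity of each module separately. The even spacing of the phases is also inessential, since the proof of Proposition~\ref{lower} uses only that the neurons label the cells of a measurable partition of $T$.

\subsection{Proof of Propositions~\ref{lower} and \ref{boxes}}

\subsubsection*{Proof of Proposition~\ref{lower}}

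The idea is as follows. Theorem~\ref{circular} provides three words $u,w,v$ that are close to translates of $K$, such that essentially no translate of $K$ can reach both crescents $u\setminus w$ and $v\setminus w$. For a prism sliding along its axis this is possible. For any other body, some translate reaches both. We first check that the theorem applies. Throughout, $L\ge2$ and $\eps=\eta/V$.

\begin{lemma}\label{loop}
Let $\widehat C$ be a convex $\eta$-approximation of $K$ with $\eps\le1/10$. Then nested words of $\widehat C$ have positions within $2\eps$ of each other, and $\Delta(\widehat C)$ contains a non-contractible loop.
\end{lemma}

\begin{proof}
If $w\subseteq w'$, then $(K+x(w))\setminus(K+x(w'))$ has volume at most $2\eta$. Lemma~\ref{volumes} gives the first claim.

Let $\{U_i\}$ be a convex realization with union $X$. Take a partition of unity $\{\chi_w\}$ subordinate to the cover of $X$ by the sets $\bigcap_{i\in w}U_i$, $w\in\widehat C$. If $\chi_w(y)>0$, then $w$ is contained in the word at $y$, so $x(w)$ is within $2\eps$ of the position of that word. Points this close together have a well-defined weighted average in $T$. So $\Phi(y)=\sum_w\chi_w(y)x(w)$ is a continuous map $X\to T$, and $\Phi(y)$ is within $2\eps$ of the position of the word at $y$.

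Fix a nonzero $\lambda\in\Lambda$ and put $x_j=j\lambda/r$, where $r$ is so large that $\|\lambda\|/r\le\eps/d$. Choose words $w_j$ within $\eta$ of $K+x_j$, and points $y_j$ realizing them, with $y_r=y_0$. The set $[w_j\cap w_{j+1}]$ covers all but volume $3\eta$ of $K+x_j$. So the segment $[y_j,y_{j+1}]$ lies in $X$, and each word along it contains $w_j\cap w_{j+1}$ and has position within $4\eps$ of $x_j$. The image under $\Phi$ of the loop $y_0,\dots,y_r$ therefore stays within $7\eps<L/2$ of the closed geodesic $t\mapsto t\lambda$, and is homotopic to it. Hence the loop is not contractible in $X$, and the nerve lemma gives the second claim.
\end{proof}

The geometry that we need is collected in the next lemma.

\begin{lemma}\label{geometry}
There is $\kappa_1>0$, depending only on $d$, with the following property. Let $\|a\|=1$, let $G$ be as in \eqref{G}, let $0<\sigma\le1/8$, and put $K_\pm=K\pm\sigma a$. Then in $\R^d$:
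\begin{enumerate}
\item $K$ meets each of $K_-\setminus K_+$, $K_-\cap K_+$ and $K_+\setminus K_-$ in volume at least $4^{1-d}\sigma V$;
\item $\vol(K\setminus(K_-\cup K_+))\le12d\sigma^2G$;
\item some translate $K'$ of $K$ meets each of $K_-\setminus K$, $K_-\cap K_+$ and $K_+\setminus K$ in volume at least $\kappa_1\sigma G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates \eqref{rows}. For $t\in[0,1]$, put
$$m(t)=|\{y\in B\mid g(y)\le t\}|,\qquad\rho(t)=\big(m(t)/|B|\big)^{1/(d-1)},\qquad\psi=1-\rho .$$
By the Brunn--Minkowski inequality, $\rho$ is concave. It is nondecreasing with $\rho(1)=1$, so $\rho(t)\ge t$. Let $I=\int_0^1\psi$, so that $I\le1/2$. Since $G=|B|\int_0^1(1-\rho^{d-1})$, we have
\begin{equation}\label{GI}
|B|\,I\le G\le d\,|B|\,I .
\end{equation}
Let $B'=\{y\mid g(y)\le1/4\}$. The rows over $B'$ satisfy $0\le\ell\le1/4$ and $3/4\le r\le1$.

1. Each row over $B'$ contributes length at least $\sigma$ to each of the three intersections, and $|B'|\ge4^{1-d}|B|\ge4^{1-d}V$.

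2. Only rows of length less than $2\sigma$ contribute, and they lie over a set of measure $|B|-m(1-2\sigma)\le d|B|\psi(1-2\sigma)$. As $\psi$ is convex and $\psi(1)=0$, we have $\psi(t)\ge\frac{1-t}{2\sigma}\psi(1-2\sigma)$ for $t\le1/2$. Integrating over $[0,1/2]$ gives $\psi(1-2\sigma)\le6\sigma I$. The volume in question is thus at most $12d\sigma^2|B|I\le12d\sigma^2G$.

3. We may assume $G>0$. We first find a sideways shift that places long rows over short ones. For $z\in\R^{d-1}$, let
$$Y_z=B'\cap(B'+z),\qquad\Gamma(z)=\int_{Y_z}\big(g(y)-g(y-z)\big)^+\,dy .$$
Then
\begin{equation}\label{avg}
\int\Gamma(z)\,dz=\iint_{B'\times B'}\big(g(y)-g(y')\big)^+\,dy\,dy'=\int_0^{1/4}m(t)\big(m(\tfrac14)-m(t)\big)\,dt .
\end{equation}
We bound the last integrand on $[I/16,1/8]$. Since $\psi$ is nonincreasing, $\psi(2I)\le1/2$. By concavity, $\rho(t)\ge\rho(I/16)\ge\rho(2I)/32\ge1/64$. Concavity also gives
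$$\rho(\tfrac14)-\rho(t)\ge\frac{1/4-t}{1-t}\,\psi(t)\ge\frac{\psi(t)}8,$$
so $m(\frac14)-m(t)\ge4^{2-d}|B|\psi(t)/8$. Finally, the integral of $\psi$ over $[I/16,1/8]$ is at least $I/8-I/16$. Hence \eqref{avg} is at least a positive constant times $|B|^2I$. The function $\Gamma$ vanishes outside $B-B$, and $|B-B|=O(|B|)$ by the Rogers--Shephard inequality \cite{Schneider}. By \eqref{GI}, there is a $z$ with $\Gamma(z)\ge\kappa_1G$, where $\kappa_1>0$ depends only on $d$.

Now let $K'=K+(s,z)$ with $|s|\le1/4$, and consider only rows over $Y_z$. The row $J'$ of $K'$ at $y$ satisfies
$$[\tfrac14+s,\tfrac34+s]\subseteq J'\subseteq[s,1+s].$$
The rows of $K_-\setminus K$ and $K_+\setminus K$ at $y$ are $[\ell-\sigma,\ell)$ and $(r,r+\sigma]$. Let $f_-(s)$ and $f_+(s)$ be the integrals over $Y_z$ of the lengths of their intersections with $J'$. The interval $J'$ meets $[\ell,r]$, and its length exceeds $r-\ell$ by $g(y)-g(y-z)\le1/4$. So the two intersections have total length at least
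$$\min\big(\sigma,(g(y)-g(y-z))^+\big)\ge4\sigma\big(g(y)-g(y-z)\big)^+ .$$
Thus $f_-(s)+f_+(s)\ge4\sigma\Gamma(z)$. The functions $f_\pm$ are continuous and nonnegative, and $f_-(1/4)=f_+(-1/4)=0$. So for some $s$ they are equal, and then both are at least $\kappa_1\sigma G$.

It remains to consider $K_-\cap K_+$. Its row at $y$ contains $[\frac14+\sigma,\frac34-\sigma]$, which meets $J'$ in length at least $\frac14-\sigma\ge\sigma$. So $K'$ meets $K_-\cap K_+$ in volume at least $\sigma|Y_z|\ge f_+(s)$.
\end{proof}

In the next proof, the translates whose differences we take are at distance less than $1$ from each other. As in Lemma~\ref{volumes}, they do not overlap each other's copies under $\Lambda$, so the volume bounds computed in $\R^d$ hold in $T$.

\begin{proof}[Proof of Proposition~\ref{lower}]
Let $\widehat C$ be a convex $\eta$-approximation of $K$. Put
$$\sigma_0=\min\Big(\frac1{16d},\frac{\kappa_1}{48d}\Big).$$
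Since $\alpha(K)\le d$, we may assume for the first claim that $\eps<4^{-d}\sigma_0$. By Lemma~\ref{loop}, Theorem~\ref{circular} applies to $\widehat C$. As $t$ runs over $[0,\pi]$, the position of $w(t)$ moves in finitely many steps of length at most $2\eps$. The words $w(0)$ and $w(\pi)$ are disjoint, so by Lemma~\ref{volumes} their positions are at distance at least $(1-2\eps)/d>2\sigma_0$.

Let $u=w(0)$. By the above, there is a word $v=w(t_+)$ whose position is at distance $2\sigma$ from that of $u$, with $\sigma_0\le\sigma\le2\sigma_0$. After a translation, these positions are $\mp\sigma a$ with $\|a\|=1$. Thus $u$ and $v$ are within $\eta$ of the bodies $K_-$ and $K_+$ of Lemma~\ref{geometry}.

Choose $c\in\widehat C$ within $\eta$ of $K$. Since $3\eta<4^{1-d}\sigma V$, Lemma~\ref{geometry}(1) shows that $c$ meets $u\setminus v$, $u\cap v$ and $v\setminus u$. By Corollary~\ref{between}(1), some $w=w(t)$ with $0<t<t_+$ contains $c\cap(u\cup v)$. Lemma~\ref{geometry}(2) then gives $\vol(K\setminus[w])\le3\eta+12d\sigma^2G$. As $w$ is a word of $\widehat C$, we have $\vol[w]\le V+\eta$, and so
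$$\vol([w]\setminus K)\le4\eta+12d\sigma^2G .$$

Now choose $c'\in\widehat C$ within $\eta$ of the translate $K'$ from Lemma~\ref{geometry}(3). By Corollary~\ref{between}(2), $c'$ misses one of $u\setminus w$, $u\cap v$ and $v\setminus w$. In each case,
$$\kappa_1\sigma G\le6\eta+12d\sigma^2G .$$
Since $12d\sigma\le\kappa_1/2$, we conclude from \eqref{G} that
$$\eta\ge\frac{\kappa_1\sigma G}{12}\ge\frac{\kappa_1\sigma_0}{12}\,\alpha(K)V .$$

For the second claim, scale so that $K$ is the unit disc, and measure Euclidean distances, which are twice those given by $\|\cdot\|$. Suppose $\eps\le0.0105$, so that $3\eta<0.1$. The position of $w(t)$ moves in steps of length at most $4\eps<0.05$. Moving a unit disc a distance $\delta$ uncovers area at most $2\delta$, so the positions of $w(0)$ and $w(\pi)$ are at distance at least $\pi(1-2\eps)/2>1.5$. Hence some $w=w(t)$ has position at distance at least $0.7$ from both. Translate this position to the origin. There are then words $u=w(t_-)$ and $v=w(t_+)$, with $t_-<t<t_+$, whose positions $x_-$ and $x_+$ have lengths in $[0.5,0.6]$. Choose $x$ of length $0.5$ making an angle of at most $\pi/2$ with both $x_-$ and $x_+$.

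Consider a unit disc whose center has length $\sigma\in[0.5,0.6]$. Along a ray from the origin at angle $\vartheta$ to the center, the disc extends to a distance $R$ with $R^2-1=2\sigma R\cos\vartheta-\sigma^2$. If $\cos\vartheta\ge0.3$, then $R\ge1$, and so $R^2-1\ge\cos\vartheta-0.3$. A ray at angle $\varphi$ to the bisector of $x$ and $x_\pm$ makes an angle of at most $|\varphi|+\pi/4$ with each of them. In polar coordinates, we get
$$\vol\big((K+x)\cap(K+x_\pm)\setminus K\big)\ge\int_{\pi/4}^{\arccos0.3}(\cos\vartheta-0.3)\,d\vartheta=0.1026\ldots>3\eta .$$
Also, $(K+x)\cap(K+x_-)\cap(K+x_+)$ contains a disc of radius $0.4$, whose area exceeds $3\eta$. So a word within $\eta$ of $K+x$ meets each of $u\setminus w$, $u\cap v$ and $v\setminus w$. This contradicts Corollary~\ref{between}(2).
\end{proof}

\subsubsection*{Proof of Proposition~\ref{boxes}}

The functionals $a_j$ define a finite covering map $a\colon T\to(\R/\Z)^d$. If it has degree one, the proposition follows by taking products of the sectors used in \cite{BC}. In general we must also keep the sheets of the covering apart. To do this, we replace the common apex of the sectors by a triangle and add one coordinate for each sheet over each of finitely many open sets.

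Let $Q\subset\R^2$ be a closed equilateral triangle, and identify directions in the plane with $\R/\Z$. For a vertex $v$ of $Q$, let $b_v$ be the affine function that is $1$ at $v$ and $0$ on the opposite side, and let $\nu_v$ be the direction of the outer normal to that side. For $y\notin Q$, let $\theta(y)$ be the direction from the nearest point of $Q$ to $y$.

\begin{lemma}\label{triangle}
Let $J\subset\R/\Z$ be an open arc of length at most $1/4$. Then $\theta^{-1}(J)$ is open and convex. If $\nu_v\in J$, then $b_v<0$ on $\theta^{-1}(J)$.
\end{lemma}

\begin{proof}
Let $S_J$ be the open sector over $J$. If $J$ contains no $\nu_v$, then $\theta^{-1}(J)$ is the translate of $S_J$ with apex at a vertex of $Q$. Otherwise $J$ contains exactly one $\nu_v$, and $\theta^{-1}(J)=F+S_J$, where $F$ is the side opposite $v$. All directions in $J$ make an acute angle with $\nu_v$, so $b_v<0$ on this set.
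\end{proof}

\begin{proof}[Proof of Proposition~\ref{boxes}]
For $y=(y_1,\dots,y_d)\in(\R^2\setminus Q)^d$, put $\Theta(y)=(\theta(y_1),\dots,\theta(y_d))$. For each $d$-tuple $\tau=(v_1,\dots,v_d)$ of vertices of $Q$, define
$$O_\tau=\prod_{j=1}^d\big(\R/\Z\setminus\{\nu_{v_j}\}\big),\qquad F_\tau(y)=\min_jb_{v_j}(y_j).$$
The function $F_\tau$ is concave. The set $O_\tau$ is an open cube, so $a$ is injective on each component of $a^{-1}(O_\tau)$. We call these components the \emph{sheets over $\tau$}, and let $\mathcal S$ be the finite set of all sheets over all $\tau$. For a sheet $S$ over $\tau$ and $x\in T$, put
$$F_S(y,x)=\begin{cases}F_\tau(y)&\text{if }x\in S,\\ \min(F_\tau(y),0)&\text{if }x\notin S.\end{cases}$$

Let $R$ be a box. The map $a$ takes $R$ bijectively to a product of arcs $J_j$. By Lemma~\ref{triangle}, $Y_R=\Theta^{-1}(a(R))$ is open and convex. For $y\in Y_R$, let $x_R(y)$ be the point of $R$ with $a(x_R(y))=\Theta(y)$. We claim that $F_S(y,x_R(y))$ is a continuous concave function of $y\in Y_R$. If $\nu_{v_j}\in J_j$ for some $j$, then $F_\tau<0$ on $Y_R$ by Lemma~\ref{triangle}, and the function equals $F_\tau$. Otherwise $R$ is a connected subset of $a^{-1}(O_\tau)$, so it is contained in $S$ or disjoint from $S$. The function then equals $F_\tau$ or $\min(F_\tau,0)$ on all of $Y_R$. This proves the claim, and so
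$$U_R=\Big\{(y,\xi)\in Y_R\times\R^{\mathcal S}\ \Big|\ \xi_S<F_S(y,x_R(y))\text{ for all }S,\ \ \sum_S\xi_S>0\Big\}$$
is open and convex. We show that the sets $U_R$ have the same code as the boxes.

Let $(y,\xi)\in U_R$ and $x=x_R(y)$. If $x$ lies in a box $R'$, then $y\in Y_{R'}$ and $x_{R'}(y)=x$, so $(y,\xi)\in U_{R'}$. Conversely, suppose $(y,\xi)\in U_{R'}$. Some $\xi_S$ is positive, which forces both $x$ and $x_{R'}(y)$ to lie in $S$. They have the same image under $a$, so they are equal, and $x\in R'$. Thus the word at $(y,\xi)$ is the word of the boxes at $x$.

It remains to realize every point $x$ of a box $R$. Let $e_j$ be the unit vector with direction $a_j(x)$, and let $v_j$ be a vertex of $Q$ maximizing the inner product with $e_j$. Put $\tau=(v_1,\dots,v_d)$ and $y_j=v_j+\delta e_j$, where $\delta>0$. Then $\Theta(y)=a(x)$. Since $a_j(x)\ne\nu_{v_j}$, the point $x$ lies in a sheet $S_0$ over $\tau$. As $\delta\to0$, we have $F_{S_0}(y,x)\to1$ and $F_S(y,x)\to0$ for every other sheet $S$. So $\sum_SF_S(y,x)>0$ for small $\delta$, and there is a $\xi$ with $(y,\xi)\in U_R$ and $x_R(y)=x$.
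\end{proof}

\section{Periodic codes under noise}

We turn to Question 2, using the model of \cite{BC} with false positives added. On each trial, a word of $C$ is sent, chosen uniformly at random. Each neuron in this word fires with probability $p$, and each other neuron fires with probability $q$, all independently. Let $C_t$ consist of $C$ together with the words received in the first $t$ trials.

In one dimension the wait for convexity can be short. For $C_{k,m}(k+m)$ with $1<k\le m$, $q=0$ and $p=1-1/k$, each word of the convex closure outside $C$ is received on a given trial with probability of order $1/(nk)$ \cite{BC}. So $O(nk\log n)$ trials suffice with high probability. In higher dimensions no choice of rates with $q\le1/2$ achieves this, unless the pattern is close to a prism.

\begin{theorem}\label{noise}
For each $d\ge2$ and $\alpha_0>0$ there are $b>0$ and $N_0$ with the following property. Let $C=C_K(\Lambda)$ be a sparse periodic code of weight $k$, with $\alpha(K)\ge\alpha_0$ and $N\ge N_0$. Then for all $0\le p\le1$ and $0\le q\le1/2$,
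$$\Pr\big(C_t\text{ is convex for some }t\le e^{bk}\big)\le e^{-bk}.$$
\end{theorem}

\subsection{Proof of Theorem~\ref{noise}}

Weak noise fails because of Theorem~\ref{main}. Strong noise fails for a simpler reason, which is a standard observation.

\begin{lemma}\label{chain}
Let $c$ and $c'$ be intersecting words of a convex code. Then the code contains a sequence of words from $c$ to $c'$, each containing $c\cap c'$, in which consecutive words are nested.
\end{lemma}

\begin{proof}
In a convex realization, list the words along a segment from a point with word $c$ to a point with word $c'$. The word at any point is contained in the words at all nearby points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noise}]
By Theorem~\ref{main}, there is $\theta\in(0,1/2)$, depending only on $d$ and $\alpha_0$, such that $h(C)>4\theta k$ when $N$ is large. In particular $C_0=C$ is not convex. In each of three cases, we show that $C_t$ can be convex only if one of $O(t+k)$ events occurs, each of probability at most $e^{-b'k}$, where $b'>0$ depends only on $d$ and $\alpha_0$. The events for smaller $t$ are among those for larger $t$, so a union bound with $b=b'/3$ proves the theorem.

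\emph{Case 1: $1-p\le\theta$ and $q(n-k)\le\theta k$.} The number of errors on a trial has mean at most $2\theta k$. If $C_t$ is convex, then some trial has more than $4\theta k$ errors. By the Chernoff bound, this has probability at most $e^{-2\theta k/3}$ on each trial.

\emph{Case 2: $1-p>\theta$.} For large $N$, there are distinct words $c,c'\in C$ with $|c\cap c'|\ge k/2$. Distinct words of $C$ are never nested, since they have equal weight. So if $C_t$ is convex, then by Lemma~\ref{chain} some received word contains $c\cap c'$. This has probability at most $(1-\theta)^{k/2}$ on each trial.

\emph{Case 3: $1-p\le\theta$ and $q(n-k)>\theta k$.} Since $L\ge2$, the translates of $K-K$ by $\Lambda$ do not overlap. So $n\ge\vol(K-K)\ge4V$, and $n\ge3k$ for large $N$. Let $c=c(x)$ be the first word sent and $w$ the set of neurons that fire on that trial. Let $R$ be the set of neurons that lie in no $c'\in C$ with $|c'\setminus c|\le\delta k$, where $\delta>0$ is a small constant. For large $N$, Lemma~\ref{volumes} shows that the cubes of all the remaining neurons lie in $x+K+3\delta(K-K)$. As $K-K$ lies in a translate of $(d+1)K$, we can choose $\delta$, depending only on $d$, so that this set has volume at most $2V$. Then $|R|\ge n/2$.

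The probability that $w$ misses $R$ is at most $e^{-qn/2}\le e^{-\theta k/2}$. Otherwise, let $i$ be the first neuron of $w\cap R$ in a fixed order. At most $k$ words $c'\in C$ contain $i$, and each has $|c'\setminus c|=|c\setminus c'|>\delta k$. Given $i$, the probability that $c'\subseteq w$ is at most $2^{1-\delta k}$, because $q\le1/2$. The probability that $w\subseteq c'$ is at most $2^{-\delta k}$, because $1-p\le1/2$.

Next, let $w'$ be received on a later trial. At least $n-2k\ge n/3$ neurons are absent from both sent words. Each of them lies in $w\setminus w'$ with probability $q(1-q)\ge q/2$, and likewise for $w'\setminus w$. So $w$ and $w'$ are nested with probability at most $2e^{-qn/6}\le2e^{-\theta k/6}$.

If none of these events occurs, then $w$ is nested with no other word of $C_t$ containing $i$, although $C$ has such a word. By Lemma~\ref{chain}, $C_t$ is not convex.
\end{proof}

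\section{Discussion}

On the circle, the non-convexity of a sparse periodic code is a matter of one neuron per period. On a two-dimensional torus it is governed by the shape of the receptive fields. For fine and very sparse codes, the fraction of active neurons that must be altered is comparable to the distance from the pattern to a parallelogram. In particular, the code of a grid module with round fields stays at a definite distance from all convex codes, even though its fields form a good cover. Convexity of the individual fields on the stimulus space is therefore not enough to make the code convex, or nearly so.

Several questions remain. For $d\ge3$, Theorem~\ref{main} does not decide prisms that are not parallelotopes, the round cylinder being the first case. We do not know whether the term $M/L$ can be removed from the upper bound. It enters only when we approximate the facet normals by vectors of $\Lambda^*$. For discs, we have placed the ratio $h(C)/V$ between $1/100$ and $4/\pi-1+o(1)$ as $N,L\to\infty$, and we do not know whether it has a limit. Finally, Theorem~\ref{circular} holds for arbitrary convex codes but detects only loops. A version for higher homotopy groups could apply to stimulus spaces that are simply connected.

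\begin{thebibliography}{99}

\bibitem{Alberti} G. Alberti, On the structure of singular sets of convex functions, \emph{Calc. Var. Partial Differential Equations} 2 (1994), 17--27.

\bibitem{AK} R. D. Anderson and V. L. Klee, Convex functions and upper semi-continuous collections, \emph{Duke Math. J.} 19 (1952), 349--357.

\bibitem{BK} C. Bjorndahl and Y. Karshon, Revisiting Tietze--Nakajima: local and global convexity for maps, \emph{Canad. J. Math.} 62 (2010), 975--993.

\bibitem{BC} L. S. Brown and C. Curto, Periodic neural codes and sound localization in barn owls, arXiv:1906.06006.

\bibitem{Chan} P. Chan, K. Johnston, J. Lent, A. Ruys de Perez, and A. Shiu, Nondegenerate neural codes and obstructions to closed-convexity, \emph{SIAM J. Discrete Math.} 37 (2023), 114--145.

\bibitem{CFS} A. Chen, F. Frick, and A. Shiu, Neural codes, decidability, and a new local obstruction to convexity, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 44--66.

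\bibitem{CGIK} J. Cruz, C. Giusti, V. Itskov, and B. Kronholm, On open and closed convex codes, \emph{Discrete Comput. Geom.} 61 (2019), 247--270.

\bibitem{CurtoConvex} C. Curto, E. Gross, J. Jeffries, K. Morrison, M. Omar, Z. Rosen, A. Shiu, and N. Youngs, What makes a neural code convex?, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 222--238.

\bibitem{Gardner} R. J. Gardner, E. Hermansen, M. Pachitariu, Y. Burak, N. A. Baas, B. A. Dunn, M.-B. Moser, and E. I. Moser, Toroidal topology of population activity in grid cells, \emph{Nature} 602 (2022), 123--128.

\bibitem{GI} C. Giusti and V. Itskov, A no-go theorem for one-layer feedforward networks, \emph{Neural Comput.} 26 (2014), 2527--2540.

\bibitem{Hafting} T. Hafting, M. Fyhn, S. Molden, M.-B. Moser, and E. I. Moser, Microstructure of a spatial map in the entorhinal cortex, \emph{Nature} 436 (2005), 801--806.

\bibitem{Jeffs} R. A. Jeffs, Sunflowers of convex open sets, \emph{Adv. in Appl. Math.} 111 (2019), 101935.

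\bibitem{JN} R. A. Jeffs and I. Novik, Convex union representability and convex codes, arXiv:1808.03992.

\bibitem{KL} R. Kannan and L. Lov\'asz, Covering minima and lattice-point-free convex bodies, \emph{Ann. of Math.} 128 (1988), 577--602.

\bibitem{LSW} C. Lienkaemper, A. Shiu, and Z. Woodstock, Obstructions to convexity in neural codes, \emph{Adv. in Appl. Math.} 85 (2017), 31--59.

\bibitem{Wheels} L. F. Matusevich, A. Ruys de Perez, and A. Shiu, Wheels: a new criterion for non-convexity of neural codes, \emph{Adv. in Appl. Math.} 150 (2023), 102567.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
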